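# The Exact Range of the Semi-continuity Characterization of the Basic Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye and Li characterized the BCQ for infinite convex systems in reflexive Banach spaces by the weak upper semi-continuity of the cones generated by active subgradients. We determine the spaces in which this characterization is valid for systems of Fréchet differentiable convex inequalities that satisfy the Slater condition and whose supremum is continuous and attained near the reference point. For fewer than continuum many constraints it is valid exactly in Grothendieck spaces. For continuum many it is valid exactly in reflexive spaces. With norm convergence in place of weak convergence it is valid exactly in finite dimensions. With weak\* convergence it holds in every Banach space for fewer than continuum many constraints, and fails in $\ell_\infty$ for continuum many. The counterexamples behind these four statements are affine systems. No hypothesis beyond ZFC is used.

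**Keywords** system of convex inequalities, basic constraint qualification, Abadie constraint qualification, Grothendieck space, Simons' inequality

**MR(2020) Subject Classification** 90C34, 90C25; 46B10, 46B20, 46N10

## 1 Introduction

Let $X$ be a real Banach space and let $g_i$, $i\in I$, be continuous convex functions on $X$. We study the system

$$g_i(z)\le 0,\quad i\in I, \tag{SCI}$$

whose sup-function $G:=\sup_{i\in I}g_i$ is always assumed to be finite and continuous. Its solution set is denoted by $S$. The basic constraint qualification (BCQ) at a point $x$ asks that every normal to $S$ at $x$ be a finite nonnegative combination of subgradients of constraints active at $x$; see [1, 2] for its role in optimization.

Suppose that $x$ is a boundary point of $S$ and that the supremum defining $G$ is attained near $x$. Li, Nahak and Singer [3] proved for $X=\mathbb R^n$ that the BCQ holds at $x$ if and only if two multifunctions are upper Kuratowski semi-continuous at $x$. One is $\operatorname{cone}\partial G(\cdot)$, and the other is the cone $\mathcal N'(\cdot)$ generated by the active subgradients. Ye and Li [4, Corollary 3.1] extended this theorem to reflexive spaces, at the price of testing the semi-continuity with weakly convergent sequences of functionals. It is natural to ask whether either reflexivity or weak convergence can be dispensed with.

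Later work might suggest that weak convergence is unnecessary. In reflexive spaces, Cabot and Thibault [5] recovered the normal cone to a sublevel set from norm limits of multiples of nearby subgradients. In general spaces there are formulas involving nets or closed convex hulls [6, 7], and related closedness conditions serve as constraint qualifications in [8]. These results do not settle the question, because $\mathcal N'(\cdot)$ contains only the subgradients of exactly active constraints.

We answer the question for Fréchet differentiable constraints under the Slater condition (Theorem 4.1). Weak convergence cannot be replaced by norm convergence in any infinite-dimensional space, even for countable affine systems. The role of reflexivity depends on the number of constraints. Write $\mathfrak c=2^{\aleph_0}$. The least number of constraints in a counterexample to the Ye–Li characterization is as follows.

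| Space $X$ | Least number of constraints |
|---|---|
| not a Grothendieck space | $\aleph_0$ |
| Grothendieck and nonreflexive, such as $\ell_\infty$ or $L_\infty[0,1]$ | $\mathfrak c$ |
| reflexive | there is no counterexample [4] |

The main step is the lower bound $\mathfrak c$, proved in Section 3. It rests on a perfect set theorem: if $\partial G(x)$ is not fragmented by the norm, then every neighbourhood of $x$ contains a Cantor set of points whose subdifferentials are uniformly separated. The classical results in this direction, due to Rodé [9] and Godefroy [10] for boundaries and to Tang [11] for convex functions, assume a norm separable set of subgradients. Our argument treats every cardinal below $\mathfrak c$. It combines a variant of Simons' inequality [12] with a tree construction of the kind used by Stegall [13]. Section 4 contains the counterexamples and the classification.

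## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $B_X$ for the closed unit ball and $\operatorname{cl}^*$ for the weak\* closure. The symbol $\operatorname{cone}$ denotes the convex cone hull, which contains $0$, and $f'_+(z,d)$ is the directional derivative. For a closed convex set $C$ and $z\in C$, $N_C(z)$ is the normal cone. Put $K:=C\cap S$ and

$$\mathcal I(z):=\{i\in I: g_i(z)=G(z)\},\qquad \mathcal N'(z):=\operatorname{cone}\bigcup_{i\in\mathcal I(z)}\partial g_i(z).$$

Note that $\partial g_i(z)\subseteq\partial G(z)$ for $i\in\mathcal I(z)$.

**Definition 2.1** *Let $x\in C$ and $G(x)=0$. The system (SCI) satisfies*

(i) *the BCQ relative to $C$ at $x$ if $N_K(x)=N_C(x)+\mathcal N'(x)$;*

(ii) *the Abadie CQ relative to $C$ at $x$ if $N_K(x)=\operatorname{cl}^*(N_C(x)+\mathcal N'(x))$.*

*It is called admissible relative to $C$ at $x$ if $G(\bar z)<0$ for some $\bar z\in C$ and $\mathcal I(z)\ne\emptyset$ for all $z$ in a neighbourhood of $x$ in $X$. The words "relative to $C$" are omitted when $C=X$. The system is called smooth (resp. affine) if every $g_i$ is Fréchet differentiable on $X$ (resp. affine).*

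**Definition 2.2** *Let $\tau$ be the norm, weak or weak\* topology of $X^*$. A multifunction $Q$ from $C$ to $X^*$ is $\tau$-usc at $x$ restricted to $C$ if the relations*

$$x_k\in C,\quad \|x_k-x\|\to0,\quad y_k\in Q(x_k),\quad y_k\xrightarrow{\ \tau\ }y$$

*for sequences $(x_k)$, $(y_k)$ imply $y\in Q(x)$.*

Thus "weak-usc" is the (W)-upper Kuratowski semi-continuity of [4]. Recall that $X$ is a *Grothendieck space* if weak\* convergent sequences in $X^*$ converge weakly. In such a space, weak-usc and weak\*-usc mean the same.

The first proposition records the easy half of the characterization; compare the proof of [4, Theorem 3.1].

**Proposition 2.1** *Let (SCI) be admissible relative to $C$ at $x$. Then*

$$N_K(x)=N_C(x)+\operatorname{cone}\partial G(x). \tag{2.1}$$

*Moreover, for each of the three topologies $\tau$, the following multifunctions are $\tau$-usc at $x$ restricted to $C$:*

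(i) *$N_C(\cdot)+\operatorname{cone}\partial G(\cdot)$ and its weak\* closure;*

(ii) *$N_C(\cdot)+\mathcal N'(\cdot)$, if the BCQ relative to $C$ holds at $x$;*

(iii) *$\operatorname{cl}^*(N_C(\cdot)+\mathcal N'(\cdot))$, if the Abadie CQ relative to $C$ holds at $x$.*

*Proof* Formula (2.1) is the standard normal cone formula under the Slater condition (see [14]). Let $x_k\in C$, $x_k\to x$, $y_k\in\operatorname{cl}^*(N_C(x_k)+\operatorname{cone}\partial G(x_k))$ and $y_k\to y$ weak\*. If $z\in C$ and $G(z)<0$, then $G(z)<G(x_k)$ for large $k$, and so $\langle y_k,z-x_k\rangle\le0$. Since $(y_k)$ is bounded, $\langle y,z-x\rangle\le0$. Such points $z$ are dense in $K$, whence $y\in N_K(x)$. Each of the listed multifunctions takes the value $N_K(x)$ at $x$, and the assertions follow. ∎

We shall use the following known results.

**Proposition 2.2** (a) *If $\dim X=\infty$, then $X^*$ contains a weak\* null sequence of unit vectors* (Josefson–Nissenzweig; see [15, Chapter XII]).

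(b) *A nonreflexive Grothendieck space contains an isomorphic copy of $\ell_1$* [16, Corollary 3.1.11].

(c) *If $A$ is a nonempty compact metric space without isolated points and $R\subseteq A\times A$ is closed and nowhere dense, then there is a Cantor set $P_0\subseteq A$ such that $(a,a')\notin R$ for distinct $a,a'\in P_0$* (Kuratowski–Mycielski; see [17, Theorem 19.1]).

(d) *An infinite-dimensional Banach space has Hamel dimension at least $\mathfrak c$* [18].

(e) *The derivative of a Fréchet differentiable convex function is norm-to-norm continuous* [19, Proposition 2.8].

Finally, a set $D\subseteq X^*$ is *fragmented* if every nonempty subset of $D$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.

## 3 Characterizations for Systems with Fewer than Continuum Many Constraints

We begin with a form of Simons' inequality that produces a point of differentiability. Its first step is the usual stabilization by convex blocks from proofs of James' theorem.

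**Lemma 3.1** *Let $\Phi$ be a Lipschitz convex function on a separable Banach space $Z$. Let $z_0\in Z$, $(w_n)\subseteq B_Z$ and $\gamma<\gamma_0$, and suppose that*

$$\Phi(z_0+\lambda w)-\Phi(z_0)\ge\gamma_0\lambda\quad\text{for all }\lambda>0,\ w\in\operatorname{conv}\{w_n:n\ge1\}. \tag{3.1}$$

*Then for every $r>0$ there is $z$ with $\|z-z_0\|<r$ at which $\Phi$ is Gâteaux differentiable and $\langle\Phi'(z),w_n\rangle>\gamma$ for infinitely many $n$.*

*Proof* Let $L$ be a Lipschitz constant of $\Phi$.

*Step 1.* Let $(a_j,s_j)_{j\ge1}$ be dense in $Z\times\mathbb R$. Starting from $w^0_n=w_n$, we define sequences $(w_n^j)_n$ and write $C_n^j:=\operatorname{conv}\{w_k^j:k\ge n\}$. Given $(w_n^{j-1})_n$, put

$$m_j:=\lim_n\ \inf\{\Phi(a_j+s_jv):v\in C_n^{j-1}\}.$$

This is the limit of a bounded nondecreasing sequence. Choose $w_n^j\in C_n^{j-1}$ with $\Phi(a_j+s_jw_n^j)\le m_j+1/n$. Then $C_n^j\subseteq C_n^{j-1}$. By convexity, $\Phi(a_j+s_jv)\le m_j+1/n$ on $C_n^j$. Hence $\Phi(a_j+s_jv)\to m_j$ as $n\to\infty$, uniformly for $v\in C_n^j$.

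Set $v_n:=w_n^n$ and $V_n:=\operatorname{conv}\{v_k:k\ge n\}$. Then $V_n\subseteq C_n^j$ for $n\ge j\ge0$. The functions $(z,\lambda)\mapsto\Phi(z+\lambda v)$, $v\in B_Z$, are convex and equi-Lipschitz. So there is a continuous convex function $\Psi$ on $Z\times\mathbb R$ such that

$$\lim_n\ \sup_{v\in V_n}|\Phi(z+\lambda v)-\Psi(z,\lambda)|=0\quad\text{for all }(z,\lambda). \tag{3.2}$$

Clearly $\Psi(z,0)=\Phi(z)$. For $\lambda,\lambda'>0$ and $m\ge n$ we have $(\lambda v_n+\lambda'v_m)/(\lambda+\lambda')\in V_n$. Letting first $m$ and then $n$ tend to infinity, we obtain from (3.2)

$$\lim_n\Psi(z+\lambda v_n,\lambda')=\Psi(z,\lambda+\lambda'). \tag{3.3}$$

*Step 2.* Call a pair $(z,\lambda)$ with $\lambda>0$ *steep* if $\Psi(z,\lambda)-\Phi(z)>\gamma\lambda$. By (3.1), every pair $(z_0,\lambda)$ is steep. Let $(d_j)$ list a countable dense subset of $B_Z$, each element appearing infinitely often. Let $O_j$ be the open set of all $z$ satisfying both

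$$\Phi(z+td_j)+\Phi(z-td_j)-2\Phi(z)<t/j\quad\text{for some }t>0, \tag{3.4}$$

$$\Phi(z)-\Phi(z-sv_n)>\gamma s\quad\text{for some }s>0\text{ and }n\ge j. \tag{3.5}$$

We claim that for every steep pair $(z,\lambda)$ and every $j$ there is a steep pair $(z',\lambda')$ with

$$\lambda'\le\lambda/3,\qquad B(z',3\lambda')\subseteq B(z,3\lambda)\cap O_j. \tag{3.6}$$

Steepness is an open condition, and a convex function on $\mathbb R$ is differentiable on a dense set. Hence there is $u=z+ad_j$, $|a|<\lambda$, such that $(u,\lambda)$ is steep and $s\mapsto\Psi(u+sd_j,\lambda)$ is differentiable at $0$. We can therefore choose first $t>0$ and then $\lambda'\in(0,\lambda/3]$ so that

$$\Psi(u+td_j,\lambda)+\Psi(u-td_j,\lambda)-2\Psi(u,\lambda)+12L\lambda'<t/j,$$

$$\Psi(u,\lambda)-\Phi(u)-6L\lambda'>\gamma\lambda .$$

The convexity of $\Psi(u,\cdot)$ gives $\Psi(u,\lambda+\lambda')-\Psi(u,\lambda)>\gamma\lambda'$. By (3.2) and (3.3), for large $n\ge j$ the point $z':=u+\lambda v_n$ satisfies

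$$\Phi(z'+td_j)+\Phi(z'-td_j)-2\Phi(z')+12L\lambda'<t/j,$$

$$\Phi(z')-\Phi(z'-\lambda v_n)-6L\lambda'>\gamma\lambda,\qquad \Psi(z',\lambda')-\Phi(z')>\gamma\lambda'.$$

The last inequality says that $(z',\lambda')$ is steep. The other two give $B(z',3\lambda')\subseteq O_j$. Since $\|z'-z\|\le2\lambda$, the claim follows.

*Step 3.* Start from $(z_0,\lambda_0)$ with $3\lambda_0<r$ and apply (3.6) for $j=1,2,\dots$. The nested balls shrink to a point $z\in\bigcap_jO_j$ with $\|z-z_0\|<r$. By (3.4), $\Phi'_+(z,d)+\Phi'_+(z,-d)=0$ for a dense set of $d\in B_Z$. So $\Phi$ is Gâteaux differentiable at $z$. By (3.5) and convexity, for each $j$ there is $n\ge j$ with $\langle\Phi'(z),v_n\rangle>\gamma$. As $v_n\in\operatorname{conv}\{w_k:k\ge n\}$, some $k\ge j$ satisfies $\langle\Phi'(z),w_k\rangle>\gamma$. ∎

The lemma yields a single point. To obtain continuum many, we apply it to an integral functional on a space of random points.

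**Theorem 3.1** *Let $G$ be a continuous convex function on a Banach space $X$, and suppose that $\partial G(x)$ is not fragmented. Then there is $\delta>0$ such that every neighbourhood of $x$ contains a compact set $P$ of cardinality $\mathfrak c$ with*

$$\|y-y'\|>\delta\quad\text{whenever }z,z'\in P,\ z\ne z',\ y\in\partial G(z),\ y'\in\partial G(z').$$

*Proof* Assume that $x=0$. There are $\varepsilon>0$ and a nonempty set $H\subseteq\partial G(0)$ all of whose nonempty relatively weak\* open subsets have diameter greater than $2\varepsilon$. Put $\delta:=\varepsilon/4$.

Choose $r>0$ so that the open ball $U$ of radius $r$ about $0$ lies in the given neighbourhood and $G$ is $L$-Lipschitz on $U$. Replace $G$ by $z\mapsto\inf_{u\in U}\{G(u)+L\|z-u\|\}$. This changes neither $G$ nor $\partial G$ on $U$, and makes $G$ Lipschitz on $X$.

*Step 1: a tree.* For finite sequences $s$ of signs we define nonempty relatively weak\* open sets $H_s\subseteq H$, unit vectors $u_s\in X$ and numbers $\alpha_s$. Let $H_\emptyset=H$. Since $\operatorname{diam}H_s>2\varepsilon$, we can choose $u_s$ and $\alpha_s$ so that both sets

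$$H_{s,\theta}:=\{f\in H_s:\theta(\langle f,u_s\rangle-\alpha_s)>\varepsilon\},\qquad\theta=\pm1,$$

are nonempty.

Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the fair product measure $\mu$, and let $\omega|n$ denote the first $n$ coordinates of $\omega$. For each $\omega$ choose $f_\omega\in\bigcap_n\operatorname{cl}^*H_{\omega|n}\subseteq\partial G(0)$. With $w_n(\omega):=\omega_nu_{\omega|(n-1)}$ we have

$$\langle f_\omega,w_n(\omega)\rangle\ge\varepsilon+\omega_n\alpha_{\omega|(n-1)}. \tag{3.7}$$

Let $Y$ be the closed linear span of the $u_s$, let $Z:=C(\Omega,Y)$, and put

$$\Phi(\zeta):=\int_\Omega G(\zeta(\omega))\,d\mu(\omega),\qquad\zeta\in Z.$$

The space $Z$ is separable, $w_n\in B_Z$, and $\Phi$ is convex and Lipschitz. If $w=\sum t_nw_n$ is a finite convex combination and $\lambda>0$, then (3.7) gives

$$G(\lambda w(\omega))\ge G(0)+\lambda\varepsilon+\lambda\sum t_n\omega_n\alpha_{\omega|(n-1)}.$$

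The last sum has integral zero. Thus (3.1) holds with $z_0=0$ and $\gamma_0=\varepsilon$.

*Step 2: a random gradient.* By Lemma 3.1, $\Phi$ is Gâteaux differentiable at some $\zeta$ with $\|\zeta\|<r$, and $\langle\Phi'(\zeta),w_n\rangle>\varepsilon/2$ for infinitely many $n$. Dominated convergence gives

$$\Phi'_+(\zeta,v)=\int G'_+(\zeta(\omega),v(\omega))\,d\mu(\omega),\qquad v\in Z.$$

Take for $v$ the constants $\pm d$, with $d$ in a countable dense subset of $Y$. The nonnegative function $G'_+(\zeta(\omega),d)+G'_+(\zeta(\omega),-d)$ then has integral zero. Hence there is a Borel set $\Omega_0$ of full measure such that $G|_Y$ has a Gâteaux derivative $b(\omega)\in Y^*$ at $\zeta(\omega)$ for each $\omega\in\Omega_0$.

Every element of $\partial G(\zeta(\omega))$ restricts to $b(\omega)$ on $Y$. The bounded map $b$ is weak\* continuous on $\Omega_0$, because $\zeta$ is continuous and $\partial(G|_Y)$ is norm-to-weak\* upper semi-continuous. Furthermore,

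$$\int\langle b(\omega),w_n(\omega)\rangle\,d\mu>\varepsilon/2\quad\text{for infinitely many }n. \tag{3.8}$$

*Step 3: separation.* For $y\in Y^*$ the set $E(y):=\{\omega\in\Omega_0:\|b(\omega)-y\|\le\delta\}$ is closed in $\Omega_0$. Among the countable unions of such sets choose one, $E$, of maximal measure.

Suppose that $\mu(E)=1$. Then there is a bounded, countably valued Borel map $\beta:\Omega\to Y^*$ with $\|b-\beta\|\le\delta$ almost everywhere. In $L_1(\mu,Y^*)$, $\beta$ is a limit of maps $\beta_0$ depending on finitely many coordinates. For each such map, $\int\langle\beta_0,w_n\rangle\,d\mu=0$ for large $n$. Hence $\int\langle\beta,w_n\rangle\,d\mu\to0$, and so $\limsup_n\int\langle b,w_n\rangle\,d\mu\le\delta$. This contradicts (3.8).

Therefore $\Omega_0\setminus E$ contains a compact set $A$ of positive measure. By maximality, $\mu(A\cap E(y))=0$ for every $y\in Y^*$. Passing to the support of $\mu|_A$, we may assume that every nonempty relatively open subset of $A$ has positive measure. In particular, $A$ has no isolated points. The set

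$$R:=\{(\omega,\omega')\in A\times A:\|b(\omega)-b(\omega')\|\le\delta\}$$

is closed, since $b$ is weak\* continuous and the norm is weak\* lower semi-continuous. Its sections are null, so it is nowhere dense.

Let $P_0$ be given by Proposition 2.2(c). As $b(\omega)$ is determined by $\zeta(\omega)$, the map $\zeta$ is injective on $P_0$. The set $P:=\zeta(P_0)\subseteq U$ has the required properties. ∎

**Corollary 3.1** *Suppose that (SCI) is smooth, that $|I|<\mathfrak c$, and that $\mathcal I(z)\ne\emptyset$ for all $z$ near $x$. Then $\partial G(x)$ is fragmented.*

*Proof* Otherwise take $P$ and $\delta$ from Theorem 3.1, with $\mathcal I(z)\neq\emptyset$ on $P$. Since $|I|\cdot\aleph_0<\mathfrak c$, some index $i$ is active at infinitely many points of $P$. Then $g_i'(P)$ contains an infinite $\delta$-separated set. But $g_i'(P)$ is norm compact by Proposition 2.2(e). ∎

**Remark 3.1** Theorem 3.1, applied to a support function at $0$, shows that a weak\* compact convex set with a James boundary of norm density less than $\mathfrak c$ is fragmented. For other work on large subsets of James boundaries, see [20].

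Two elementary lemmas are still needed. The first is the familiar passage from fragmentability to sequential compactness (cf. [21]).

**Lemma 3.2** *Suppose that $\partial G(x)$ is fragmented, that $x_k\to x$ and that $y_k\in\partial G(x_k)$. Then a subsequence of $(y_k)$ converges weak\* to an element of $\partial G(x)$.*

*Proof* The sequence $(y_k)$ is bounded. For an infinite set $M\subseteq\mathbb N$, the set $F(M)$ of weak\* cluster points of $(y_k)_{k\in M}$ is a nonempty subset of $\partial G(x)$. Given $\eta>0$, choose a weak\* open set $O$ with $O\cap F(M)$ nonempty and of diameter at most $\eta$. Next choose a weak\* open set $O'$ that meets $F(M)$ and satisfies $\operatorname{cl}^*O'\subseteq O$. Then $M':=\{k\in M:y_k\in O'\}$ is infinite and $F(M')\subseteq O\cap F(M)$. Repeating this with $\eta=1,1/2,\dots$ and diagonalizing, we obtain a subsequence with exactly one cluster point. ∎

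**Lemma 3.3** *A norm closed convex cone $N\subseteq X^*$ generated by fewer than $\mathfrak c$ vectors is finite-dimensional, and hence weak\* closed.*

*Proof* Equip $N-N$ with the norm $|||v|||:=\inf\{\|a\|+\|a'\|:v=a-a',\ a,a'\in N\}$. Absolutely convergent series with terms in $N$ have their sums in $N$, so this norm is complete. The Hamel dimension of $N-N$ is less than $\mathfrak c$, and Proposition 2.2(d) applies. ∎

We can now prove the positive result. Its final separation argument follows the idea of [3, Lemma 2.2] and [4, Lemma 3.1].

**Theorem 3.2** *Let $X$ be a Banach space and $C\subseteq X$ a closed convex set. Suppose that (SCI) is smooth, has $|I|<\mathfrak c$, and is admissible relative to $C$ at $x$. Then*

(i) *the Abadie CQ relative to $C$ holds at $x$ if and only if $\operatorname{cl}^*(N_C(\cdot)+\mathcal N'(\cdot))$ is weak\*-usc at $x$ restricted to $C$;*

(ii) *provided that $C=X$ or $X$ is a Grothendieck space, the BCQ relative to $C$ holds at $x$ if and only if $N_C(\cdot)+\mathcal N'(\cdot)$ is weak\*-usc at $x$ restricted to $C$.*

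*Proof* Necessity is contained in Proposition 2.1. For sufficiency, let $Q$ be the multifunction in (i) or (ii), and suppose that it is weak\*-usc at $x$ restricted to $C$. By (2.1) it suffices to prove $\partial G(x)\subseteq Q(x)$. By Corollary 3.1, Lemma 3.2 is available.

We first show that the nonempty convex set $A:=Q(x)\cap\partial G(x)$ is weak\* compact. This is clear in case (i). In case (ii), taking $x_k=x$ in Definition 2.2 shows that $Q(x)$ is norm closed. If $C=X$, then $Q(x)$ is generated by the vectors $g_i'(x)$, $i\in\mathcal I(x)$, and Lemma 3.3 applies. If $X$ is a Grothendieck space, then $\partial G(x)$ is weakly sequentially compact by Lemma 3.2, and hence weakly compact by the Eberlein–Šmulian theorem. Its norm closed convex subset $A$ is then weakly compact too.

Thus $A+N_C(x)$ is a weak\* closed convex subset of $Q(x)$. Suppose that some $y\in\partial G(x)$ lies outside it. Separation gives $d\in X$ that is nonpositive on $N_C(x)$ and satisfies

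$$\langle y,d\rangle>\max_{a\in A}\langle a,d\rangle. \tag{3.9}$$

By the bipolar theorem, $d$ lies in the closure of $\operatorname{cone}(C-x)$. Since $A$ is bounded, a small perturbation lets us assume that $d\in\operatorname{cone}(C-x)$ while keeping (3.9).

For large $k$ the point $x_k:=x+d/k$ belongs to $C$ and has an active index $i_k$. Put $y_k:=g_{i_k}'(x_k)\in Q(x_k)\cap\partial G(x_k)$. The monotonicity of $\partial G$ gives $\langle y_k,d\rangle\ge\langle y,d\rangle$. By Lemma 3.2, a subsequence of $(y_k)$ converges weak\* to some $y_\infty\in\partial G(x)$. Semi-continuity gives $y_\infty\in Q(x)$. So $y_\infty\in A$ and $\langle y_\infty,d\rangle\ge\langle y,d\rangle$, contrary to (3.9). ∎

## 4 Optimality of the Characterizations

Convex functions built as suprema of weak\* null sequences are a standard source of examples; see Borwein and Fabian [22]. Such a supremum does not serve our purpose directly. Where several constraints tie, the active cone contains averages of their gradients, and these averages may converge. The next construction removes all ties between substantially different gradients, while keeping the system countable and affine.

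**Proposition 4.1** *Let $\dim X=\infty$ and let $\tau$ be the norm or the weak topology of $X^*$. Suppose that $X^*$ contains a weak\* null sequence $(f_n)$ with no $\tau$-null subsequence. Then there is a countable affine system, admissible at $0$, such that $\mathcal N'(\cdot)$ and $\operatorname{cl}^*\mathcal N'(\cdot)$ are $\tau$-usc at $0$, while the Abadie CQ, and hence the BCQ, fails at $0$.*

*Proof* We may assume that $\|f_n\|\le1/2$. Let $(h_n)$ be the sequence $f_1,-f_1,f_2,-f_2,\dots$. Choose unit vectors $u\in X$ and $p,q\in X^*$ with $\langle p,u\rangle=1$ and $\langle q,u\rangle=0$. For $n,m\ge1$ put

$$e_n:=\Big(1+\frac1n\Big)q+h_n,\qquad l_n(z):=\langle e_n,z\rangle-\frac1{n^2},$$

$$\theta_{nm}:=1-\frac1{n^2}+\frac1{n^2m}\in(0,1],\qquad\delta_{nm}:=\frac1{n^2m^2}.$$

Define countable families of affine functions by $\mathcal B_0:=\{0\}$ and

$$\mathcal B_n:=\{(1-\theta_{nm})a+\theta_{nm}l_n-\delta_{nm}:\ m\ge1,\ a\in\mathcal B_0\cup\dots\cup\mathcal B_{n-1}\}.$$

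Let $H_n$ be the supremum of $\mathcal B_0\cup\dots\cup\mathcal B_n$, and let $H:=\sup_nH_n$. Every member of every $\mathcal B_n$ has a nonpositive constant term and a linear part in $\operatorname{conv}\{0,e_1,e_2,\dots\}$. Also $\|e_n\|\le3$. Hence $H$ is Lipschitz, $H\ge0$ and $H(0)=0$. Taking $m=1$ gives

$$H\ge l_n-1/n^2\quad\text{for all }n,\qquad\text{and so}\qquad H\ge q. \tag{4.1}$$

*Step 1: the functions $H_n$.* Fix $z$ and put $s:=l_n(z)-H_{n-1}(z)$. If $s\le0$, every member of $\mathcal B_n$ is strictly smaller than $H_{n-1}(z)$ at $z$. If $s>0$, the supremum of $\mathcal B_n$ at $z$ is

$$H_{n-1}(z)+\Big(1-\frac1{n^2}\Big)s+\frac1{n^2}\sup_{m\ge1}\Big(\frac sm-\frac1{m^2}\Big).$$

The last supremum is positive and attained. By induction, the supremum defining each $H_n(z)$ is attained, and

$$H_n(z)>H_{n-1}(z)\iff l_n(z)>H_{n-1}(z). \tag{4.2}$$

*Step 2: the sequence $(H_n(z))$ is eventually constant.* Since $l_n(z)\to\langle q,z\rangle$, this follows from (4.2) whenever $H(z)>\langle q,z\rangle$. That inequality is obvious if $\langle q,z\rangle<0$. If $\langle q,z\rangle>0$, choose a large $n$ with $\langle h_n,z\rangle\ge0$. Then (4.1) gives

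$$H(z)\ge\langle q,z\rangle+\frac{\langle q,z\rangle}{n}-\frac2{n^2}>\langle q,z\rangle.$$

The only remaining case is $\langle q,z\rangle=H(z)=0$, in which $H_n(z)=0$ for all $n$.

Let $n(z)$ be the least $n$ with $H_n(z)=H(z)$. By Step 1, the supremum defining $H(z)$ is attained, and only by members of $\mathcal B_{n(z)}$. If $n:=n(z)\ge1$, then $l_n(z)>0$ by (4.2), whence

$$3\|z\|>1/n^2. \tag{4.3}$$

Moreover, the linear part of every member of $\mathcal B_n$ lies within $6/n^2$ of $e_n$.

*Step 3: the system.* Take as constraints the functions $p+a$ with $a\in\bigcup_n\mathcal B_n$. Then $G=p+H$, $G(0)=0$, and $\mathcal I(z)\ne\emptyset$ everywhere. Since $|\langle e_n,u\rangle|\le1/2$, we have $G(-u)\le-1/2$. So the system is admissible at $0$. As $n(0)=0$, we have $\mathcal N'(0)=\mathbb R_+p$. By (4.1), however, $p+q\in\partial G(0)\subseteq N_S(0)$. Thus the Abadie CQ fails.

Let $z_k\to0$ and $y_k\in\operatorname{cl}^*\mathcal N'(z_k)$, with $y_k\to y$ in $\tau$. We must show that $y\in\mathbb R_+p$. This is clear if $n(z_k)=0$ infinitely often. Otherwise $n_k:=n(z_k)\to\infty$ by (4.3).

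For $n\ge4$ the ball with centre $p+e_n$ and radius $6/n^2$ misses $0$, so it generates a weak\* closed convex cone. Therefore, for large $k$,

$$y_k=\lambda_k(p+q+h_{n_k}+r_k),\qquad\lambda_k\ge0,\quad\|r_k\|\to0.$$

Evaluating at $u$ gives $\lambda_k\to\lambda:=\langle y,u\rangle$. If $\lambda>0$, then $(h_{n_k})$ converges in $\tau$, necessarily to its weak\* limit $0$. This contradicts the hypothesis on $(f_n)$. Hence $\lambda=0$ and $y=0$. ∎

The second construction uses the difference between atomic and diffuse measures, as in Haydon's characterization of spaces containing $\ell_1$ [23].

**Proposition 4.2** *Suppose that $X$ contains an isomorphic copy of $\ell_1$. Then there is an affine system with $|I|\le\mathfrak c$, admissible at $0$, such that $\mathcal N'(\cdot)$ is weak-usc at $0$ while the BCQ fails at $0$.*

*Proof* Let $E\subseteq X$ be a copy of $\ell_1$, and let $T:E\to C[0,1]$ be a bounded linear surjection. Enumerate the rationals of $[0,1]$ as $(r_n)$. Let $\varphi_n\in X^*$ be a norm-preserving extension of $T^*\delta_{r_n}$, where $\delta_r$ is the Dirac measure. Put $G(z):=\sup_n\langle\varphi_n,z\rangle$.

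For each bounded real sequence $\xi$ choose an ultrafilter on $\mathbb N$, possibly principal, along which $\xi_n\to\sup_k\xi_k$. Let $b_\xi$ be the weak\* limit of $(\varphi_n)$ along it. Then $b_\xi\le G$, and $b_\xi|_E=T^*\delta_r$ for some $r\in[0,1]$. If $\xi=(\langle\varphi_n,z\rangle)_n$, then $\langle b_\xi,z\rangle=G(z)$.

Let $D$ be the norm closed convex hull of all the $b_\xi$. Then $|D|\le\mathfrak c^{\aleph_0}=\mathfrak c$. Consider the system

$$\langle b,z\rangle\le0,\quad b\in D.$$

Its sup-function is $G$, and the supremum is attained everywhere. Choose $u\in E$ with $Tu=\mathbf 1$. Then $\langle b,u\rangle=1$ on $D$, so $G(-u)=-1$ and the system is admissible at $0$.

The cone $\mathcal N'(0)=\mathbb R_+D$ is norm closed, because $D$ is closed and lies in the hyperplane $\langle\cdot,u\rangle=1$ and is bounded. Being convex, it is weakly closed. It also contains $\mathcal N'(z)$ for every $z$. Thus $\mathcal N'(\cdot)$ is weak-usc at $0$.

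The operator $T^*$ is an isomorphic embedding, and the purely atomic measures form a norm closed subspace of $C[0,1]^*$. So each element of $\mathcal N'(0)$ restricts on $E$ to $T^*\nu$ with $\nu$ purely atomic. On the other hand, Lebesgue measure $m$ is a weak\* limit of convex combinations of the $\delta_{r_n}$. The corresponding combinations of the $\varphi_n$ have a weak\* cluster point $y\in\partial G(0)$ with $y|_E=T^*m$. Hence $y\in N_S(0)\setminus\mathcal N'(0)$. ∎

In $\ell_\infty$, continuum many constraints allow a failure at every boundary point.

**Example 4.1** *There is an affine system on $\ell_\infty$ with $|I|=\mathfrak c$ that satisfies the Slater condition and has exactly one active index at each point. For this system $\mathcal N'(\cdot)=\operatorname{cl}^*\mathcal N'(\cdot)$ is weak\*-usc at every point, while the Abadie CQ fails at every boundary point of $S$.*

For an ultrafilter $\mathcal U$ on $\mathbb N$, let $\delta_{\mathcal U}\in\ell_\infty^*$ be the limit along $\mathcal U$. For each $v\in\ell_\infty$ choose an infinite set $M_v\subseteq\mathbb N$ along which $v_n\to\limsup_kv_k$. At least $\mathfrak c$ free ultrafilters contain $M_v$, and $|\ell_\infty|=\mathfrak c$. By transfinite recursion we can therefore choose pairwise distinct free ultrafilters $\mathcal U_v\ni M_v$. Put $\psi(z):=\sum_{n\ge1}2^{-n}z_n^2$ and

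$$g_v(z):=\langle\delta_{\mathcal U_v},z\rangle+\psi(z)-\psi(z-v),\qquad v\in\ell_\infty .$$

Each $g_v$ is affine, $G(z)=\limsup_nz_n+\psi(z)$, and $\mathcal I(z)=\{z\}$. Also $G(-\tfrac12\mathbf 1)=-\tfrac14$. We have $\mathcal N'(z)=\mathbb R_+a(z)$, where $a(z):=\delta_{\mathcal U_z}+\psi'(z)$. Since $\psi'(z)\in\ell_1$, $\|a(z)\|\ge1$.

Suppose that $x_k\to x$ and $\lambda_ka(x_k)\to y$ weak\*, with $\lambda_k\ge0$. Then $(\lambda_k)$ is bounded, and we may assume that $\lambda_k\to\lambda$. If $\lambda=0$, then $y=0$. If $\lambda>0$, then $(\mathcal U_{x_k})$ converges in $\beta\mathbb N$ and so is eventually constant. This forces $x_k=x$ for large $k$. In either case $y\in\mathcal N'(x)$.

Finally, let $G(x)=0$ and let $\mathcal U\ne\mathcal U_x$ be a free ultrafilter containing $M_x$. Then $\delta_{\mathcal U}+\psi'(x)\in\partial G(x)\subseteq N_S(x)$. This functional is not a multiple of $a(x)$, as one sees by comparing the components in $\ell_\infty^*=\ell_1\oplus c_0^\perp$.

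We now collect the results.

**Theorem 4.1** *Let $X$ be a real Banach space, $\kappa$ an infinite cardinal, and $\tau$ the norm, weak or weak\* topology of $X^*$. Consider the following statements about all smooth systems on $X$ with $|I|\le\kappa$ and all points $x$ at which they are admissible.*

$(\mathrm B_\tau)$ *The BCQ holds at $x$ if and only if $\operatorname{cone}\partial G(\cdot)$ and $\mathcal N'(\cdot)$ are $\tau$-usc at $x$.*

$(\mathrm A_\tau)$ *The Abadie CQ holds at $x$ if and only if $\operatorname{cl}^*\operatorname{cone}\partial G(\cdot)$ and $\operatorname{cl}^*\mathcal N'(\cdot)$ are $\tau$-usc at $x$.*

*Then*

(1) $(\mathrm B_{\rm norm})\iff(\mathrm A_{\rm norm})\iff\dim X<\infty$;

(2) $(\mathrm B_{\rm weak})\iff(\mathrm A_{\rm weak})\iff X$ *is a Grothendieck space, if $\kappa<\mathfrak c$;*

(3) $(\mathrm B_{\rm weak})\iff X$ *is reflexive, if $\kappa\ge\mathfrak c$;*

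(4) $(\mathrm B_{\rm weak^*})$ *and* $(\mathrm A_{\rm weak^*})$ *hold in every $X$ if $\kappa<\mathfrak c$, and both fail in $\ell_\infty$ if $\kappa\ge\mathfrak c$.*

*All four assertions remain true with "affine" in place of "smooth".*

*Proof* By Proposition 2.1, the conditions on $\operatorname{cone}\partial G(\cdot)$ and its closure are automatic, and so are the "only if" parts of both statements. Affine systems are smooth, and the counterexamples used below are affine. This gives the last sentence once (1)–(4) are proved.

(1) In finite dimensions both statements are contained in [3]; see also [4, Corollary 3.1]. If $\dim X=\infty$, apply Proposition 4.1 to the sequence from Proposition 2.2(a).

(2) In a Grothendieck space both statements follow from Theorem 3.2. Otherwise $X^*$ contains a weak\* null sequence that is not weakly null. Passing to a subsequence, we obtain $(f_n)$ and $\chi\in X^{**}$ with $\inf_n|\langle\chi,f_n\rangle|>0$. Proposition 4.1 applies with the weak topology.

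(3) For reflexive $X$ this is [4, Corollary 3.1]. A nonreflexive space either fails to be a Grothendieck space or, by Proposition 2.2(b), contains $\ell_1$. In the first case use the example from (2), and in the second use Proposition 4.2.

(4) This follows from Theorem 3.2 and Example 4.1. ∎

Finite systems with a Slater point satisfy the BCQ. So parts (2) and (3) give the table in the Introduction.

**Corollary 4.1** *Let $X$ be nonreflexive. Consider the smooth systems on $X$ that are admissible at some $x$, have $\mathcal N'(\cdot)$ weak-usc at $x$, and violate the BCQ at $x$. The least cardinality of such a system is $\mathfrak c$ if $X$ is a Grothendieck space, and $\aleph_0$ otherwise. In both cases it is attained by an affine system.*

The last example shows that, when $\aleph_1<\mathfrak c$, smoothness cannot be omitted from the lower bound.

**Example 4.2** Let $(A_\alpha)_{\alpha<\omega_1}$ be infinite subsets of $\mathbb N$ such that $A_\alpha\setminus A_\beta$ is finite and $A_\beta\setminus A_\alpha$ is infinite whenever $\alpha<\beta$. On $\ell_\infty$ put $g_\alpha(z):=\limsup_{n\in A_\alpha}z_n$. For each $z$ these numbers are nondecreasing in $\alpha$, hence eventually constant. Since $G(-\mathbf 1)=-1$, the system is admissible at $0$.

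Every $\mathcal N'(z)$ is contained in $\mathcal N'(0)=\bigcup_\alpha\mathbb R_+\partial g_\alpha(0)$. This is an increasing union of $\omega_1$ weak\* closed cones, so every sequence in it lies in one of them. Thus $\mathcal N'(\cdot)$ is weak\*-usc at $0$.

Choose free ultrafilters $\mathcal U_\beta\ni A_{\beta+1}\setminus A_\beta$, and let $y$ be a weak\* cluster point of the net $(\delta_{\mathcal U_\beta})_{\beta<\omega_1}$. Then $y\in\partial G(0)$, $\langle y,\mathbf 1\rangle=1$, and $\langle y,\mathbf 1_{A_\alpha}\rangle=0$ for all $\alpha$. Every element of $\mathbb R_+\partial g_\alpha(0)$ takes equal values at $\mathbf 1$ and $\mathbf 1_{A_\alpha}$. Hence $y\notin\mathcal N'(0)$, and the BCQ fails at $0$.

**Remark 4.1** Two cases in nonreflexive Grothendieck spaces are not decided here. One is the characterization for countable nonsmooth systems. The other is whether $(\mathrm A_{\rm weak})$ with $\kappa\ge\mathfrak c$ fails in every such space, as it does in $\ell_\infty$ by Example 4.1.

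## References

[1] Li, C., Ng, K. F.: On constraint qualification for an infinite system of convex inequalities in a Banach space. *SIAM J. Optim.*, **15**, 488–512 (2005)

[2] Li, C., Ng, K. F., Pong, T. K.: Constraint qualifications for convex inequality systems with applications in constrained optimization. *SIAM J. Optim.*, **19**, 163–187 (2008)

[3] Li, W., Nahak, C., Singer, I.: Constraint qualifications for semi-infinite systems of convex inequalities. *SIAM J. Optim.*, **11**, 31–52 (2000)

[4] Ye, X. T., Li, C.: On basic constraint qualifications for infinite system of convex inequalities in Banach spaces. *Acta Math. Sin. (Engl. Ser.)*, **23**, 65–76 (2007)

[5] Cabot, A., Thibault, L.: Sequential formulae for the normal cone to sublevel sets. *Trans. Amer. Math. Soc.*, **366**, 6591–6628 (2014)

[6] Hantoute, A., Svensson, A.: A general representation of δ-normal sets to sublevels of convex functions. arXiv:1710.10187

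[7] Correa, R., Hantoute, A., López, M. A.: Valadier-like formulas for the supremum function I. arXiv:1707.03782

[8] Börgens, E., Kanzow, C., Mehlitz, P., Wachsmuth, G.: New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. arXiv:1912.06531

[9] Rodé, G.: Superkonvexität und schwache Kompaktheit. *Arch. Math.*, **36**, 62–72 (1981)

[10] Godefroy, G.: Boundaries of a convex set and interpolation sets. *Math. Ann.*, **277**, 173–184 (1987)

[11] Tang, W.-K.: On Fréchet differentiability of convex functions on Banach spaces. *Comment. Math. Univ. Carolin.*, **36**, 249–253 (1995)

[12] Simons, S.: A convergence theorem with boundary. *Pacific J. Math.*, **40**, 703–708 (1972)

[13] Stegall, C.: The Radon–Nikodym property in conjugate Banach spaces. *Trans. Amer. Math. Soc.*, **206**, 213–223 (1975)

[14] Zălinescu, C.: Convex Analysis in General Vector Spaces, World Scientific, River Edge, 2002

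[15] Diestel, J.: Sequences and Series in Banach Spaces, Springer-Verlag, New York, 1984

[16] González, M., Kania, T.: Grothendieck spaces: the landscape and perspectives. *Jpn. J. Math.*, **16**, 247–313 (2021); numbering as in arXiv:2102.03838

[17] Kechris, A. S.: Classical Descriptive Set Theory, Springer-Verlag, New York, 1995

[18] Lacey, H. E.: The Hamel dimension of any infinite dimensional separable Banach space is c. *Amer. Math. Monthly*, **80**, 298 (1973)

[19] Phelps, R. R.: Convex Functions, Monotone Operators and Differentiability, Lecture Notes in Math., 1364, Springer-Verlag, Berlin, 1989

[20] Granero, A. S., Hernández, J. M.: On James boundaries in dual Banach spaces. *J. Math. Anal. Appl.*, **429** (2015)

[21] Namioka, I.: Radon–Nikodým compact spaces and fragmentability. *Mathematika*, **34**, 258–281 (1987)

[22] Borwein, J. M., Fabian, M.: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. *Canad. J. Math.*, **45**, 1121–1134 (1993)

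[23] Haydon, R.: Some more characterizations of Banach spaces containing $\ell_1$. *Math. Proc. Cambridge Philos. Soc.*, **80**, 269–276 (1976)
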